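# The Convex Hull of Several Horn Cardinality Rules with Multiple-Choice Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many inequalities are needed to describe the convex hull of $r$ Horn cardinality rules when additional continuous variables are allowed. The $n$ propositions are divided into disjoint groups, and at most one proposition in each group may be true. In the worst case the answer is $n^{\Theta(r)}$ for large $r$ and $r^3\le n\le 2^r$. For every $n$, we show that $2^{O(r^2\log r)}n$ inequalities suffice, whereas any bound $f(r)\,n^{O(1)}$ must have $f(r)=2^{\Omega(r^2)}$. The lower bounds need no complexity assumption, but they use large groups. The upper bounds hold with or without groups, and also for cardinality rules that are not Horn.

## 1 Introduction

A logical condition in an integer programming model is most useful when its linear relaxation is tight. Hooker and Yan [13] found the tightest possible relaxation, the convex hull, for a *Horn cardinality rule*:

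> $B$ holds whenever $k$ or more of $A_1,\ldots,A_m$ hold.

They showed that such rules resemble ordinary Horn rules in other respects as well. Their consistency can be decided by chaining or by linear programming.

Their reason for avoiding conjunctive normal form was that tight descriptions of the separate clauses can give a loose description of the formula. The same objection applies to a model with several rules. Each rule may have its convex hull, but what one wants is the hull of the system. We study how its size grows with the number of rules.

We include the commonest side condition in such models, the *multiple-choice constraint*. The $n$ propositions are divided into groups, such as the possible shifts of one employee, and at most one proposition in each group is true. These constraints are Horn, and by themselves they describe a product of simplices. If $r$ ordinary clauses are added, dynamic programming gives a hull formulation of size $O(2^rn)$. If $r$ cardinality rules are added, it gives one of size $n^{O(r)}$.

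Let $h(n,r)$ be the number of inequalities needed in the worst case for $r$ Horn cardinality rules, with any number of additional continuous variables. Our main result is that there are constants $c,C>0$ such that, for all large $r$ and all $n\ge r^3$,

$$\min(n,2^r)^{cr}\ \le\ h(n,r)\ \le\ n\cdot\min(n,r^r)^{Cr}. \tag{1}$$

Thus dynamic programming is optimal, up to a constant in the exponent, until $n$ reaches $2^r$. For fixed $r$ the size is linear in $n$. The best factor depending on $r$ has a quadratic exponent, up to a logarithm. With $r=\log_2 n$, ordinary rules have a hull of polynomial size, while Horn cardinality rules can require $n^{\Omega(\log n)}$ inequalities. The lower bound applies even to relaxations that merely imply all rank-one Chvátal–Gomory cuts.

The hull of a single general cardinality rule was found by Yan and Hooker [20] and generalized by Balas, Bockmayr, Pisaruk and Wolsey [2]. For $r$ constraints with bounded coefficients, Eisenbrand and Weismantel [8] gave an algorithm with exponent $O(r^2\log r)$, and Knop, Koutecký and Mnich [14] treated multiple-choice constraints. Knop, Pilipczuk and Wrochna [15] proved a conditional lower bound with exponent $\Omega(r\log r)$. Rohwedder and Węgrzycki [18] proposed the hypothesis that a nearly quadratic exponent is necessary for algorithms. For programs without groups, Jansen and Schumacher have since reached exponent $O(r\log^2 r)$, building on work of Chen, Mao and Zhang (see [5]). Inequality (1) shows that for linear formulations with groups the quadratic exponent is unavoidable.

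Lower bounds for formulations with additional variables go back to Yannakakis [21] and Fiorini *et al.* [9]. The reductions to $r$ cardinality constraints that we know give exponents of order at most $r\log r$. We follow the plan of Rothvoss [19] and of Göös, Jain and Watson [11], in which a rectangle grows faster than a linear slack permits. The growth is proved here by a different argument, which combines Fourier analysis with a chain rule of the kind used in information complexity [3].

Our upper bound uses Gomory's idea of replacing equations by congruences [10]. Eisenbrand and Rothvoss [7] and Ligthart [16] have studied the related convexity of integer programs on residue classes of the right-hand side. We let the modulus depend on the objective, which keeps it as small as $r^{O(r)}$.

Section 2 gives definitions and the dynamic programming formulation. Section 3 constructs the formulation of linear size, and Section 4 proves the lower bound. Section 5 lists what remains open.

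## 2 Flow Representation of Cardinality Rules

A *cardinality rule*

$$(A_1,\ldots,A_m)_k\Rightarrow(B_1,\ldots,B_p)_l$$

says that either fewer than $k$ of the propositions $A_i$ are true, or at least $l$ of the propositions $B_i$ are true. It is Horn if its right side is a single proposition or the constant false. In the second case it is a *cardinality clause*. We may assume $0\le k,l\le n+1$.

An *$(n,r)$-system* consists of $n$ propositions, a partition of them into multiple-choice groups, and $r$ cardinality rules. A group may be a singleton, so systems without multiple-choice constraints are included. The *hull* of the system is the convex hull of its 0-1 solutions.

A *representation of size $L$* of a polyhedron is a system of $L$ linear inequalities and any number of equations, possibly with additional real variables, whose projection is that polyhedron.

It is convenient to work with equations. Suppose we have *blocks*, each with a finite nonempty set of *options*, and $n'$ options in all. Each option has a vector in $\mathbb Z^r$. We require that two vectors in the same block differ by at most 1 in each coordinate. A *selection* $z$ is the 0-1 vector of a choice of one option from each block, and $Wz$ is the sum of the chosen vectors. For $b\in\mathbb Z^r$ and a positive integer $Q$, put

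$$P=\operatorname{conv}\{z: Wz=b\},\qquad P_Q=\operatorname{conv}\{z: Wz\equiv b \pmod Q\}.$$

The polytope $P_Q$ has a representation of size $n'Q^r$. Form a layered network with one stage for each block, whose nodes record the partial sum modulo $Q$ and whose arcs are labelled by options. Paths from residue $0$ to residue $b$ correspond to the selections defining $P_Q$. Unit flows are convex combinations of paths [17], so they project onto $P_Q$. This gives the following standard bound.

**Theorem 1** *The hull of an $(n,r)$-system with $n\ge2$ and $r\ge1$ has a representation of size $n^{O(r)}$.*

**Proof.** Choose one of the two alternatives in each rule. Each of the $2^r$ choices gives $r$ inequalities with 0-1 coefficients. Make each group a block, with an extra option "none." Turn each inequality into an equation by adding $n$ slack blocks with two options each. The hull for this choice is then a projection of a polytope $P$ with $n'\le2(r+1)n$.

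No row of $Wz$ can differ from its right-hand side by more than $2n+1$, so $P=P_{2n+2}$. By Balas's theorem [1], the convex hull of a union of nonempty polytopes with representations of sizes $L_i$ has a representation of size $\sum_i(L_i+1)$. □

## 3 Convex Hull Representation of Linear Size

We show that moduli bounded in terms of $r$ alone suffice to describe $P$. For each objective we find one modulus and one Lagrange multiplier that certify its optimum. Throughout this section $r\ge2$ and $G=(2r+1)^r$. We begin with a known consequence of the Steinitz lemma; see [6].

**Lemma 1** *A finite multiset of vectors in $\{0,\pm1\}^r$ with sum zero can be partitioned into parts with sum zero, each having at most $G$ members.*

**Proof.** By [12], the vectors can be ordered so that all partial sums lie in $[-r,r]^r$. If there are more than $G$ vectors, two nonempty initial segments have the same sum. This splits the multiset into two smaller ones with sum zero. Repeat. □

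Assume $P\neq\emptyset$. Fix a cost vector $c$ and a selection $z^*$ that minimizes $cz$ subject to $Wz=b$. For each of the $2r$ signed unit vectors, add $G^2$ artificial blocks. Each has the zero vector at cost zero and that unit vector at a large cost. We take the cost so large that $z^*$, extended by the zero options, remains optimal. These blocks are used only in the proof.

A *move* replaces the option of $z^*$ in one block by another option. Its *type* $d\in\{0,\pm1\}^r$ is the change in $Wz$, and its *cost* is the change in $cz$. A type is *common* if at least $G^2$ blocks have a move of that type. The *price* $\gamma_d$ of a common type is the least number such that at least $G^2$ blocks have a move of type $d$ and cost at most $\gamma_d$.

**Lemma 2** *Suppose a multiset has at most $G^2$ members, and consists of moves in distinct blocks together with common types. If all its types sum to zero, then its costs and prices have a nonnegative sum.*

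**Proof.** Replace the common types, one at a time, by moves in unused blocks at no more than their prices. This is possible because fewer than $G^2$ blocks are in use at each step. The resulting moves turn $z^*$ into another feasible selection, which cannot be cheaper. □

The next lemma chooses the multiplier so that any cheap type can also be reversed cheaply.

**Lemma 3** *There is $\lambda\in\mathbb R^r$ such that the reduced prices $\rho_d=\gamma_d-\lambda d$ have the following properties for every common type $d$.*

*(a) $\rho_d\ge0$.*

*(b) The vector $-d$ is a sum of fewer than $G$ common types whose reduced prices total at most $(r+1)G\rho_d$.*

**Proof.** Let $\Gamma=\{\lambda:\lambda d\le\gamma_d\text{ for all common }d\}$. If $\Gamma$ were empty, Farkas's lemma would give a multiset of common types with sum zero and negative total price. The multiplicities can be taken integral because the types are integral. Lemmas 1 and 2 exclude this. Also $\Gamma$ is bounded, since the signed unit vectors are common.

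Let $\lambda$ be the centroid of $\Gamma$ in its affine hull. Then (a) holds. The Minkowski–Radon theorem [4] states that, for a compact convex set of dimension at most $r$, the point $\lambda-(\lambda'-\lambda)/r$ belongs to the set whenever $\lambda'$ does. Hence

$$-(\lambda'-\lambda)d\le r\rho_d\qquad\text{for all }\lambda'\in\Gamma.$$

By linear programming duality, $-d$ is a nonnegative rational combination of common types with total reduced price at most $r\rho_d$. Multiply by a common denominator $\delta$ and add $\delta$ copies of $d$. We obtain a multiset with sum zero and total reduced price at most $\delta(r+1)\rho_d$.

Partition it by Lemma 1. At least $\delta/G$ parts contain $d$, so by (a) one of them has reduced price at most $(r+1)G\rho_d$. Deleting one copy of $d$ from this part proves (b). □

We can now choose the modulus. Put

$$H=3^rG^2,\qquad K=(r+2)HG^2,\qquad Q_1=r!\,(H+K)+1,\qquad Q_0=r!\,Q_1 .$$

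All four numbers are $r^{O(r)}$.

**Lemma 4** *There is a positive integer $Q\le Q_0$ such that every selection $z$ with $Wz\equiv b\pmod Q$ satisfies*

$$cz-\lambda(Wz-b)\ \ge\ cz^*. \tag{2}$$

**Proof.** List the common types in nondecreasing order of $\rho_d$, and retain each one that is not in the span of its predecessors. The retained types $d_1,\ldots,d_r$ are the columns of a nonsingular matrix $E$. Let $Q=|\det E|\,Q_1\le Q_0$.

Consider the moves that turn $z^*$ into $z$. The *reduced cost* of a move of type $d$ is its cost minus $\lambda d$. We must show that the sum $\bar c$ of their reduced costs is nonnegative.

Call one of these moves *exceptional* if its type is not common, or if its cost is below the price of its type. The moves lie in distinct blocks, so at most $H$ are exceptional. Every other move has reduced cost at least $\rho_d\ge0$.

If there are at most $K$ other moves, then $\|Wz-b\|_\infty\le H+K<Q$. Thus $Wz=b$, and (2) follows from optimality.

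Otherwise *mark* the exceptional moves, together with $K$ of the other moves having the largest values of $\rho_d$. Let $\rho^*$ be the smallest of these $K$ values. Call a common type *cheap* if $\rho_d\le\rho^*$, and let $\mathcal L$ be the lattice generated by the cheap types. Every unmarked move has a cheap type.

We claim that the sum $e$ of the types of the marked moves lies in $\mathcal L$. The congruence gives $e\in\mathcal L+Q\mathbb Z^r$. By the choice of $Q$ we can therefore write

$$e=g+Q_1Ev,\qquad g\in\mathcal L,\quad v\in\mathbb Z^r.$$

For some $k$, the types $d_1,\ldots,d_k$ are cheap and span the same space as $\mathcal L$. For $i>k$, coordinate $i$ of $E^{-1}e$ is then $Q_1v_i$. Cramer's rule gives $\|E^{-1}e\|_\infty\le r!\,(H+K)<Q_1$. Hence $v_i=0$ for $i>k$, which proves the claim.

We can therefore add cheap types and negatives of cheap types to the marked moves so that the sum becomes zero. Partition this multiset by Lemma 1, and keep only the parts that contain an exceptional move. The kept parts have at most $HG$ members in all. So at least $K-HG$ marked moves are discarded, each with reduced cost at least $\rho^*$. The moves in the kept parts have total reduced cost at most

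$$\bar c-(K-HG)\rho^*.$$

In each kept part, replace every added negative of a cheap type by the common types supplied by Lemma 3(b). The part now has at most $G^2$ members and still has sum zero. Its reduced total equals its unreduced total, which is nonnegative by Lemma 2. Adding over the kept parts gives

$$0\ \le\ \bar c-(K-HG)\rho^*+HG\,(r+1)G\rho^*\ \le\ \bar c. \qquad\square$$

These lemmas give the main result of the section.

**Theorem 2** *If $P$ is nonempty, then*

$$P=\{x:Wx=b\}\cap\bigcap_{Q=1}^{Q_0}P_Q. \tag{3}$$

*Consequently the hull of every $(n,r)$-system with $r\ge2$ has a representation of size $2^{O(r^2\log r)}\,n$.*

**Proof.** The right side of (3) contains $P$. Let $x$ belong to the right side, and let $c$ be any cost vector. Choose $z^*$, $\lambda$ and $Q$ as above. With the artificial blocks at their zero options, (2) holds on $P_Q$. Since $Wx=b$, it gives $cx\ge cz^*$. No linear function separates $x$ from $P$, so $x\in P$.

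The flow representations of Section 2 now represent $P$ with at most $n'Q_0^{r+1}$ inequalities. Take the union of the $2^r$ cases as in Theorem 1. □

## 4 Lower Bounds for Horn Cardinality Rules

We now construct a system whose hull has no small representation. Let $q\ge2$ and $s\ge1$ be integers, and put

$$M=2^s,\qquad m=M^4,\qquad N=2(q+1)M^5.$$

We identify $\mathbb Z_M$ with $\{0,\ldots,M-1\}$. There are $N$ groups. Group $i$ consists of the propositions $x_{ijgh}$ with $0\le j\le q$ and $g,h\in\mathbb Z_M$. The rules are the following cardinality clauses.

- For each $j=1,\ldots,q$, at most $m$ propositions with second index $j$ are true.
- For each $p=0,\ldots,s-1$, at most $N/2$ true propositions have a 1 in binary position $p$ of $g$. The same holds for $h$.

Call this system $\Sigma(q,s)$. It has $q+2s$ rules and $2(q+1)^2M^7$ propositions. Its linear relaxation has $x\ge0$ and one inequality for each group and each clause.

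We first describe some cuts. Let $\theta\in\mathbb Z_M^q$, put $\theta_0=0$, and let $f\in\mathbb Z_M^N$ satisfy $\sum_if_i\equiv M/2$. All congruences in this section are modulo $M$. Multiply clause $j$ by $\theta_j/M$, the two clauses for position $p$ by $2^p/M$, and the inequality of group $i$ by $(M-f_i)/M$. Their sum has a right-hand side $\kappa$ with fractional part $1/2$, because $M$ divides $m$ and $N$. Rounding down gives the Chvátal–Gomory cut

$$\sum_{i,j,g,h}\left\lfloor\frac{\theta_j+g+h+M-f_i}{M}\right\rfloor x_{ijgh}\ \le\ \kappa-\frac12 . \tag{4}$$

Next we describe some feasible points. Let $S_1,\ldots,S_q$ be disjoint $m$-element subsets of $\{1,\ldots,N\}$, and let $y\in\mathbb Z_M^N$ satisfy $\sum_iy_i\equiv0$. Put $j_i=j$ if $i\in S_j$, and $j_i=0$ if $i$ lies in none of the sets. Choose $g_i,h_i\in\mathbb Z_M$ so that

$$g_i+h_i\equiv y_i,\qquad g_{2k-1}+g_{2k}=M-1,\qquad h_{2k}+h_{2k+1}=M-1,$$

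where $h_{N+1}=h_1$. To do this, set $h_1=0$ and solve in turn for $g_1,g_2,h_2,h_3,\ldots,h_N$. The last condition, $h_N+h_1=M-1$, follows by summing the others.

Make the propositions $x_{ij_ig_ih_i}$ true and all others false. Two numbers with sum $M-1$ have complementary binary digits. So this point satisfies every group inequality and every clause with equality. Twice its slack in (4) is therefore

$$\sigma=2\sum_{i=1}^N\operatorname{frac}\left(\frac{y_i+\theta_{j_i}-f_i}{M}\right)-1, \tag{5}$$

and $0\le\sigma\le2N$.

We connect the points to the cuts by a Markov chain. Choose $\theta$, the tuple $(S_1,\ldots,S_q)$, and $y\in\mathbb Z_M^N$ uniformly and independently, with no condition on $\sum_iy_i$. For $0\le l\le q$ let

$$Z_l=\Big(\theta_1,\ldots,\theta_l;\ S_{l+1},\ldots,S_q;\ y+\sum_{j\le l}\theta_j\mathbf 1_{S_j}\Big).$$

Step $l$ draws $\theta_l$, adds it on $S_l$, and forgets $S_l$. Each $Z_l$ is uniform on its range, and its last component is independent of $\theta$ and the sets. For $U\subseteq\{1,\ldots,N\}$, let $\tau_U$ add $(M/2)\mathbf 1_U$ to the last component. These shifts commute with the steps of the chain.

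If $\sum_iy_i\equiv0$ and $|U|$ is odd, then $Z_0$ names a point and $\tau_UZ_q$ names a cut $(\theta,f)$. By (5), this pair has $\sigma=|U|-1$.

A *rectangle* consists of a set $\mathcal B$ of names of points and a set $\mathcal A$ of names of cuts. For a rectangle define

$$\mu(U)=\Pr[\,Z_0\in\mathcal B,\ \tau_UZ_q\in\mathcal A\,],$$

and let $\mu_w$ be the average of $\mu(U)$ over all sets of size $w$. The following is Yannakakis's factorization argument [21], in the form used in [19].

**Lemma 5** *Suppose a polyhedron contains the points above, satisfies all cuts (4), and has a representation of size $L$. Then there are rectangles with positive weights, of total weight at most $2N(L+1)$, such that for every odd $w\le N$ the weighted sum of their values $\mu_w$ is $(w-1)/M$. In particular, each has $\mu_1=0$.*

**Proof.** Lift each point to a solution of the representation. By Farkas's lemma, the slack of each cut is a nonnegative combination of the $L$ slacks of the representation and the constant 1. Thus $\sigma=\sum_{k=0}^Lu_kv_k$, where $u_k\ge0$ depends only on the point and $v_k\ge0$ only on the cut.

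By taking level sets, write $u_kv_k$ as a positive combination of indicators of rectangles. Its total weight is $(\max u_k)(\max v_k)\le2N$. Finally, average $\sigma$ over the pairs $(Z_0,\tau_UZ_q)$, counting zero when $\sum_iy_i\not\equiv0$. The result is $(|U|-1)/M$. □

We will show that a rectangle with $\mu_1=0$ and large $\mu_3$ grows too quickly with $w$ to account for much of this sum. The reason is that one step of the chain hides a small random shift. Below, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution.

**Lemma 6** *Let $(X,Y)$ be either $(Z_{l-1},Z_l)$ or $(Z_l,Z_{l-1})$, and write $T\phi(z)=\mathbb E[\phi(X)\mid Y=z]$. Let $w\ge2$. Let $V$ be an independent random set of even size with $\Pr[i\in V]\le w/N$ for every $i$. Then for every function $\phi$,*

$$\mathbb E_V\|T\phi-(T\phi)\circ\tau_V\|^2\le\eta\,\|\phi\|^2,\qquad\text{where }\eta=4w/M.$$

**Proof.** Fix $\theta_1,\ldots,\theta_{l-1}$ and $S_{l+1},\ldots,S_q$, which are shared by $X$ and $Y$. Then $S=S_l$ is a uniform $m$-set disjoint from the fixed sets. Put $\omega=e^{2\pi\mathrm i/M}$. Expand functions of the last component $v$ in the characters $\omega^{\xi\cdot v}$, where $\xi\in\mathbb Z_M^N$, and write $\xi(S)=\sum_{i\in S}\xi_i$.

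For $(X,Y)=(Z_{l-1},Z_l)$, the operator $T$ sends the coefficient $\phi_\xi(S)$ to the coefficient $\mathbb E_S[\phi_\xi(S)\omega^{-\theta_l\xi(S)}]$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbb E_{\theta_l}\left|\mathbb E_S\big[\phi_\xi(S)\omega^{-\theta_l\xi(S)}\big]\right|^2=\sum_{k\in\mathbb Z_M}\left|\mathbb E_S\big[\phi_\xi(S)\mathbf 1_{\xi(S)\equiv k}\big]\right|^2\le p_\xi\,\mathbb E_S|\phi_\xi(S)|^2,$$

where $p_\xi=\max_k\Pr[\xi(S)\equiv k]$. The operator in the other direction is the adjoint, so it has the same bound on each coefficient. The shift $\tau_V$ multiplies the coefficient by $(-1)^{\xi(V)}$. It therefore suffices to prove

$$p_\xi\,\Pr[\xi(V)\text{ is odd}]\le w/M.$$

Divide the indices into two classes according to the parity of $\xi_i$.

*Case 1. One class has fewer than $N/M$ members.* Since $|V|$ is even, $\xi(V)$ can be odd only if $V$ meets that class. This has probability at most $w/M$.

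*Case 2. Both classes have at least $N/M=2(q+1)m$ members.* Generate $S$ by drawing $m$ disjoint pairs of available indices and then taking a random member of each pair. At most $(q+1)m$ indices are ever unavailable, so at least half of each class remains. Given the earlier pairs, each pair has mixed parity with probability at least

$$2\cdot\frac{N}{2M}\cdot\frac N4\cdot\frac1{N^2}=\frac1{4M}.$$

An odd number is invertible modulo $M$. Given the pairs and any $k\not\equiv0$, each mixed pair therefore contributes a factor of modulus at most $\cos(\pi/M)\le1-4/M^2$ to the expectation of $\omega^{k\xi(S)}$. Averaging over the pairs gives

$$\big|\mathbb E\,\omega^{k\xi(S)}\big|\le(1-M^{-3})^m\le e^{-M}\le1/M.$$

Fourier inversion yields $p_\xi\le2/M\le w/M$. □

The error $\eta$ is only polynomially small in $M$, while our rectangles have measure exponentially small in $q\log M$. We therefore need a version in which the error is relative to the measure of the rectangle.

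**Lemma 7** *In the setting of Lemma 6, let $b(X)$ and $a(Y)$ be nonnegative functions. Put $b'=Tb$, $a'(X)=\mathbb E[a(Y)\mid X]$, and $R=\mathbb E[b(X)a(Y)]$. For $\Lambda>1$ and $\varepsilon\ge0$, let $\mathcal F$ be the event that $b(X),b'(Y),a(Y),a'(X)$ are positive and*

$$\Lambda^{-1}\le\frac{b(X)}{b'(Y)}\le\Lambda,\qquad\Lambda^{-1}\le\frac{a(Y)}{a'(X)}\le\Lambda,\qquad b'(\tau_VY)\le\varepsilon\,b'(Y).$$

*Then*

$$\mathbb E[\,b(X)a(Y)\mathbf 1_{\mathcal F}\,]\le\big(9\varepsilon\Lambda^7+3\Lambda^4\sqrt\eta\,\big)R.$$

**Proof.** For integers $i,j$ define sets of values of $X$ and of $Y$ by

$$E_{ij}=\{\Lambda^i\le b<\Lambda^{i+1},\ \Lambda^j\le a'<\Lambda^{j+1}\},$$

$$F_{ij}=\{\Lambda^{i-1}\le b'<\Lambda^{i+2},\ \Lambda^{j-1}\le a<\Lambda^{j+2}\}.$$

Let $e_{ij}$ and $f_{ij}$ be their probabilities. We have $R=\mathbb E[ba']=\mathbb E[b'a]$, and each value of $Y$ lies in at most nine sets $F_{ij}$. Hence

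$$\sum_{i,j}\Lambda^{i+j}e_{ij}\le R,\qquad\sum_{i,j}\Lambda^{i+j}f_{ij}\le9\Lambda^2R. \tag{6}$$

Let $F_{ij}^V$ be the part of $F_{ij}$ on which $b'\circ\tau_V\le\varepsilon b'$. If $\mathcal F$ occurs, then for some $i,j$ we have $X\in E_{ij}$, $Y\in F_{ij}^V$, and $b(X)a(Y)\le\Lambda^{i+j+3}$.

Since $T\mathbf 1_{E_{ij}}\le\Lambda^{-i}b'$, the function $(T\mathbf 1_{E_{ij}})\circ\tau_V$ is at most $\varepsilon\Lambda^2$ on $F_{ij}^V$. Lemma 6 and Cauchy–Schwarz now give

$$\Pr[X\in E_{ij},\,Y\in F_{ij}^V]=\mathbb E\big[\mathbf 1_{F_{ij}^V}(Y)\,T\mathbf 1_{E_{ij}}(Y)\big]\le\varepsilon\Lambda^2f_{ij}+\sqrt{\eta\,e_{ij}f_{ij}}.$$

Multiply by $\Lambda^{i+j+3}$, sum, and apply Cauchy–Schwarz and (6). □

To use Lemma 7 we need steps at which its two ratios are moderate. Fix a rectangle with $\mu_3>0$, and define

$$b_l(z)=\Pr[Z_0\in\mathcal B\mid Z_l=z],\qquad a_l(z)=\Pr[Z_q\in\mathcal A\mid Z_l=z].$$

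By the Markov property, and because shifts commute with the steps,

$$\mu(U)=\mathbb E[\,b_l(Z_l)\,a_l(\tau_UZ_l)\,]\qquad\text{for every }l. \tag{7}$$

Let $D$ be an independent uniform set of three indices. Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation conditioned on $Z_0\in\mathcal B$ and $\tau_DZ_q\in\mathcal A$. Put $\beta_l=b_l(Z_l)$ and $\alpha_l=a_l(\tau_DZ_l)$.

Relative to the original distribution, the conditioned pair $(D,Z_l)$ has density $\beta_l\alpha_l/\mu_3$. The conditioned triple $(D,Z_{l-1},Z_l)$ has density $\beta_{l-1}\alpha_l/\mu_3$. In particular, all $\alpha_l$ and $\beta_l$ are positive under $\Pr^*$, and we can set

$$\Delta_l=|\ln(\beta_{l-1}/\beta_l)|+|\ln(\alpha_l/\alpha_{l-1})|.$$

**Lemma 8** *Let $t=\ln(1/\mu_3)$. There is $l\in\{1,\ldots,q-1\}$ such that*

$$\Pr\nolimits^*\big[\Delta_l+\Delta_{l+1}\le16(t/q+1)\big]\ge1/2.$$

**Proof.** The densities above give $\mathbb E^*[\beta_l/\beta_{l-1}]\le1$ and $\mathbb E^*[1/\beta_q]\le1/\mu_3$. Also $\beta_0=1$ under $\Pr^*$. Using $|u|\le u+e^{-u}$ and Jensen's inequality, we get

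$$\sum_{l=1}^q\mathbb E^*|\ln(\beta_{l-1}/\beta_l)|\le\mathbb E^*\ln(1/\beta_q)+q\le t+q.$$

The same argument in the reverse direction applies to the $\alpha_l$. Thus $\sum_l\mathbb E^*\Delta_l\le2(t+q)$. For some $l$,

$$\mathbb E^*(\Delta_l+\Delta_{l+1})\le\frac{4(t+q)}{q-1}\le8(t/q+1).$$

Apply Markov's inequality. □

From now on $M$ is larger than a suitable absolute constant. Put $\Lambda=M^{1/60}$, and fix an odd integer $w$ with $\Lambda^9\le w\le2\Lambda^9$.

**Lemma 9** *If $\mu_1=0$ and $\mu_3\ge M^{-q/2000}$, then $\mu_w\ge w\mu_3$.*

**Proof.** Take $l$ from Lemma 8. For large $M$ we have $16(t/q+1)\le\ln\Lambda$. So the event $\mathcal G=\{\Delta_l+\Delta_{l+1}\le\ln\Lambda\}$ has $\Pr^*[\mathcal G]\ge1/2$. Put $\varepsilon=\Lambda^{-8}$, and note that $\eta=4w/M\le8\Lambda^{-51}$.

For a state $z$ at stage $l$, call a pair of indices $V'$ *dead* if $b_l(\tau_{V'}z)=0$. Let $\zeta(z)$ be the fraction of pairs that are dead. For each fixed $D$, apply Lemma 7 to $(X,Y)=(Z_{l-1},Z_l)$, with $b=b_{l-1}$, $a=a_l\circ\tau_D$, a uniform random pair, and zero in place of $\varepsilon$. Here $b'=b_l$ and $a'=a_{l-1}\circ\tau_D$. Average over $D$ and divide by $\mu_3$ to obtain $\mathbb E^*[\mathbf 1_{\mathcal G}\,\zeta(Z_l)]\le3\Lambda^4\sqrt\eta$. Hence

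$$\Pr\nolimits^*\big[\mathcal G,\ \zeta(Z_l)>w^{-2}\big]\le3\Lambda^4w^2\sqrt\eta=O(\Lambda^{-3}). \tag{8}$$

Given $D$, choose $V$ uniformly among the sets of size $w-3$ disjoint from $D$, and put $U=D\cup V$. Apply Lemma 7 to $(X,Y)=(Z_{l+1},Z_l)$, with $b=a_{l+1}\circ\tau_D$ and $a=b_l$. Now $b'=a_l\circ\tau_D$ and $a'=b_{l+1}$. Averaging as before,

$$\Pr\nolimits^*\big[\mathcal G,\ a_l(\tau_UZ_l)\le\varepsilon\alpha_l\big]\le9\varepsilon\Lambda^7+3\Lambda^4\sqrt\eta=O(\Lambda^{-1}). \tag{9}$$

Call a triple $D'$ *live* at $z$ if $a_l(\tau_{D'}z)>0$. Every pair $V'$ in a live triple is dead. Otherwise the state $\tau_{V'}z$ would contribute a positive term to (7) for the singleton $D'\setminus V'$, contrary to $\mu_1=0$.

Let $\nu(z,U)$ be the number of live triples contained in $U$. Fix $D$ and a state $z$ with $\zeta(z)\le w^{-2}$. At most $3w$ triples in $U$ have two or more members in $D$. Every other live triple contains a dead pair inside $V$. A uniform pair disjoint from $D$ is dead with probability at most $2w^{-2}$, so the expected number of dead pairs inside $V$ is at most 1. Each lies in at most $w$ triples of $U$. Thus $\mathbb E_V\,\nu(z,U)\le4w$, and $\nu(z,U)>32w$ has probability at most $1/8$.

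For large $M$, the bounds (8) and (9) total at most $1/4$. Therefore the event

$$\mathcal E=\{\,a_l(\tau_UZ_l)\ge\varepsilon\,a_l(\tau_DZ_l),\ \ \nu(Z_l,U)\le32w\,\}$$

has $\Pr^*[\mathcal E]\ge1/8$.

Under the original distribution, $U$ is a uniform $w$-set independent of $Z_l$, and $D$ is a uniform triple in $U$. Sum over $D$ with $Z_l$ and $U$ fixed. Only live triples contribute, so by (7),

$$\frac{\mu_3}{8}\le\mathbb E\big[b_l(Z_l)\,a_l(\tau_DZ_l)\,\mathbf 1_{\mathcal E}\big]\le\frac{32w}{\varepsilon\binom w3}\,\mathbb E\big[b_l(Z_l)\,a_l(\tau_UZ_l)\big]=\frac{32w}{\varepsilon\binom w3}\,\mu_w .$$

Hence $\mu_w\ge\varepsilon(w-1)(w-2)\mu_3/1536$. Since $\varepsilon w\ge\Lambda$, this is at least $w\mu_3$ for large $M$. □

Lemmas 5 and 9 give the lower bound.

**Theorem 3** *There is a constant $s_0$ such that the following holds for all $s\ge s_0$ and $q\ge2$, with $M=2^s$. Suppose a polyhedron contains the 0-1 solutions of $\Sigma(q,s)$ and satisfies every rank-one Chvátal–Gomory cut of its linear relaxation. If it has a representation of size $L$, then*

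$$L+1\ \ge\ \frac{M^{q/2000-6}}{4(q+1)}.$$

*In particular, this holds for the hull of $\Sigma(q,s)$.*

**Proof.** Take the rectangles of Lemma 5. The weighted sum of $\mu_3$ is $2/M$, and that of $\mu_w$ is less than $w/M$. By Lemma 9, the rectangles with $\mu_3\ge M^{-q/2000}$ contribute less than $1/M$ to the first sum. The others contribute more than $1/M$, so

$$2N(L+1)\,M^{-q/2000}\ge1/M.$$

Substitute $N=2(q+1)M^5$. □

It remains to express the bounds in terms of $n$ and $r$.

**Theorem 4** *There are constants $c,C,r_0>0$ such that the following hold for all $r\ge r_0$ and $n\ge r^3$.*

*(a) The hull of every $(n,r)$-system has a representation of size at most $n\cdot\min(n,r^r)^{Cr}$.*

*(b) There is an explicit $(n,r)$-system, all of whose rules are Horn cardinality clauses, whose hull has no representation of size less than $\min(n,2^r)^{cr}$. The same is true of every polyhedron between its hull and its first Chvátal–Gomory closure.*

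**Proof.** Part (a) combines Theorems 1 and 2.

For (b), put $q=\lfloor r/2\rfloor$. Let $s$ be the largest integer such that $s\le r/4$ and $2(q+1)^22^{7s}\le n$. For large $r$ we have $2(q+1)^2\le r^2\le n^{2/3}$, and therefore

$$M\ \ge\ \tfrac12\min\big(n^{1/21},2^{r/4}\big)\ \ge\ \min(n,2^r)^{1/22}.$$

The system $\Sigma(q,s)$ has at most $n$ propositions and $r$ rules. Pad it with unused propositions and repeated rules. The cuts (4) and the points used above, extended by zeros, are unaffected. For large $r$, the bound of Theorem 3 gives $L\ge M^{q/4000}$. □

This proves (1). Taking $n=2^r$ shows that a general bound $f(r)\,n^d$ requires $f(r)\ge2^{cr^2-dr}$ for large $r$. The exponent in Theorem 2 is thus optimal up to a factor $O(\log r)$.

## 5 Future Work

Our lower bound uses large multiple-choice groups, and we have not proved it for systems without groups. Theorem 2 still applies to those systems, but their hulls may have smaller representations. The recent algorithms described in [5] make this case especially interesting.

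For systems with groups, a factor $\log r$ remains between the two exponents when $n$ is much larger than $2^r$. We also do not know whether semidefinite representations can avoid the quadratic exponent.
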